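# Worst-case local minima and approximation limits in unconstrained learning of interconnected $L_2$-bounded operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Free parametrizations allow one to fit a network of incrementally $L_2$-bounded operators by unconstrained descent, but they do not say how good the fit is. This paper gives the worst-case answer for each interconnection satisfying the diagonal small-gain inequality behind these parametrizations, when all outputs are measured and the loss is the squared simulation error. The answer depends on one number $\chi$, the value of a semidefinite program in the interconnection matrix and the local gains. Over all data and all convex families of sub-operators, the worst ratio between a local minimum and the optimal loss is exactly $\big(\frac{1+\chi}{1-\chi}\big)^2$ if $\chi<1$, and infinite otherwise. For mixtures of given operators, an unconstrained update that replaces backpropagation with a fixed matrix approaches the ratio $1+\chi$, up to a vanishing additive error. Any smaller ratio is NP-hard for each fixed nonzero interconnection. On radial networks with scalar signals, both lower bounds persist when the sub-operators are restricted only by their gains.

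## I. Introduction

A large system is often modeled as a network of trainable sub-operators, wired like the plant. Massai, Saccani, Furieri and Ferrari-Trecate [1] showed how to assign gains to the sub-operators so that the network has a prescribed incremental $L_2$ gain for all parameter values. Identification then becomes an unconstrained minimization of the simulation error.

Removing the constraints does not make the problem convex. Each sub-operator is driven by the outputs of the others, so the wiring can create local minima even when the sub-operators are linear in their parameters, or arbitrarily expressive. We ask how much fit a given interconnection can cost, both to a descent method and to any efficient method. The matrix inequality that certifies stability in [1] turns out to contain the exact worst-case answer.

*Related works.* The parametrization of [1] combines compositional dissipativity [2] with models such as Recurrent Equilibrium Networks (RENs) [3], and was extended to distributed control in [4], [5]. These works guarantee stability rather than quality of fit. For linear systems, positive-real conditions exclude spurious minima of the output error when the true system lies in the model class [6], [7]. Our upper bound on local minima is a nonlinear, networked counterpart of that argument, valid for arbitrary data. Convex upper bounds on the nonlinear simulation error are derived in [8]. They are exact on representable data, but come with no approximation factor otherwise.

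Replacing part of the backward pass with the identity or another fixed matrix appears in [9], [10]. Our worst-case operators borrow the block-delay idea from proofs that diagonal scalings are necessary for robust stability [11]. Proposition 3 is a version of the known hardness of norm maximization over polytopes [12].

*Contributions.* To each certified interconnection we attach a coupling index $\chi$. It determines the worst local minimum over convex families (Theorem 1) and, unless P = NP, the best efficiently achievable factor for mixtures of given operators (Theorems 2 and 3). Both constants are exact for each individual interconnection. On scalar radial networks, the lower bounds hold even with unrestricted sub-operators (Theorem 4). We also bound $\chi$ for the gains of [1] and give a free parametrization that keeps $\chi$ below any prescribed value.

## Notation

Signals are matrices with one column per time step and trajectory. We use the Frobenius inner product and norm, and write $\|y\|_P^2=\langle y,Py\rangle$. A subscript $i$ selects the rows belonging to sub-operator $i$, while $M_{[jk]}$ and $y_{[k]}$ are single entries. The probability simplex in $\mathbb R^K$ is $\Delta_K$.

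## II. Preliminaries

An operator $\Sigma$ is a system
$$x(t+1)=f(x(t),u(t)),\qquad y(t)=h(x(t),u(t)),$$
started at $x(0)=0$, where $f$ and $h$ are Lipschitz and vanish at the origin.

**Definition 1.** The set $\mathcal G(\gamma)$ consists of the operators, of any state dimension, that admit a storage function $\mathcal V\ge0$ with $\mathcal V(0,0)=0$ and
$$\mathcal V(f(x,u),f(\hat x,\hat u))-\mathcal V(x,\hat x)\le\gamma^2\|u-\hat u\|^2-\|h(x,u)-h(\hat x,\hat u)\|^2 .$$

These operators are $\gamma$-Lipschitz on every horizon. The set $\mathcal G(\gamma)$ is convex under weighted parallel connection.

Conversely, a $\gamma$-Lipschitz operator whose state is a finite window of past inputs lies in $\mathcal G(\gamma)$. Indeed, take the available storage [13], namely the supremum of $\sum_t(\|y(t)-\hat y(t)\|^2-\gamma^2\|u(t)-\hat u(t)\|^2)$ over all finite continuations from $(x,\hat x)$. It vanishes at $(0,0)$, and it is finite because every pair of states is reachable from there.

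The next result lets us build examples from time-varying maps. Let $\pi_H$ be the pulse of height $H$ at time $0$ in the first input channel.

**Proposition 1.** Let $0\le\gamma'<\gamma$, $R>0$, $b=R(1+\gamma\sqrt{T+1})$ and $H\ge6\max\{R,\,b/(\gamma-\gamma')\}$. For every causal $\gamma'$-Lipschitz map $F$ on the horizon $0,\dots,T$ with $\|F(0)\|\le R$, there is $\Sigma_F\in\mathcal G(\gamma)$ such that, on this horizon,
$$\Sigma_F(\pi_H+u)=F(u)\quad\text{whenever }\|u\|\le R .$$
The assignment $F\mapsto\Sigma_F$ preserves convex combinations.

*Proof.* Let $\bar F$ apply $F$ after projecting each input sample onto the ball of radius $R$. Then $\bar F$ is causal, $\gamma'$-Lipschitz and bounded by $b$.

Set $u(t)=0$ for $t<0$. Let $\delta_k$ be the distance from $(u(k-T),\dots,u(k))$ to $(0,\dots,0,\pi_H(0))$, and let $\phi_k$ be $2-6\delta_k/H$ clipped to $[0,1]$. Define $\Sigma_F(u)$ as the sum over $k\ge0$ of the signals $\phi_k\bar F(u_{k:k+T}-\pi_H)$, placed on the times $k,\dots,k+T$. This is a causal, time-invariant operator with memory $2T$, and it is linear in $F$.

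If $\delta_k<H/2$, then $\|u(k)\|>H/2$ while the preceding $T$ samples have norm below $H/2$. Any two such indices are therefore more than $T$ apart. Their windows $[k-T,k]$ are pairwise disjoint, and so are their windows $[k,k+T]$. Within distance $H/6$ of the given input, only these indices can have $\phi_k\neq0$. Hence $\Sigma_F$ is locally, and thus globally, Lipschitz with constant $\gamma'+6b/H\le\gamma$.

Finally, the input $\pi_H+u$ with $\|u\|\le R$ gives $\phi_0=1$ and $\phi_1=\dots=\phi_T=0$. ∎

## III. Setting, Models, and Problem formulation

As in [1], sub-operators $\Sigma_i\in\mathcal G(\gamma_i)$, with $\gamma_i>0$ and $i=1,\dots,N$, are coupled through
$$y_i=\Sigma_i(u_i),\qquad u=My+d,$$
where $M\in\mathbb R^{m\times p}$ is nonzero and $d$ is exogenous. For weights $\alpha_i>0$, let
$$A=\operatorname{blkdiag}(\alpha_iI_{p_i}),\qquad\Gamma=\operatorname{blkdiag}(\alpha_i\gamma_i^2I_{m_i}),\qquad Q=M^\top\Gamma M .$$
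By [1, Prop. 1], the network has incremental gain $\gamma_M$ if
$$\|My+d\|_\Gamma^2-\|y\|_A^2\le\gamma_M^2\|d\|^2-\|y\|^2\quad\text{for all }y,d. \tag{1}$$
The main theorem of [1] enforces (1), for all $z_i\in\mathbb R$, through
$$\gamma_i^2=\frac{\gamma_M^2}{(1+c_i+z_i^2)(1+r_i\gamma_M^2)} . \tag{2}$$
Here $c_i$ and $r_i$ are the largest absolute column and row sums of $M$ belonging to sub-operator $i$. The gains are largest at $z=0$, so training $z$ never leaves the product of the sets $\mathcal G(\gamma_i)$ obtained at $z=0$.

We assume only the case $d=0$ of (1), that is, $A-Q\succeq I$ for some $\alpha$. Writing $\Sigma$ for the stacked sub-operators, we have
$$\|\Sigma(My+d)-\Sigma(M\hat y+d)\|_A\le\|y-\hat y\|_Q . \tag{3}$$
Since $Q\prec A$, the map $y\mapsto\Sigma(My+d)$ is a contraction. Its unique fixed point is the *response* of $\Sigma$. Given finitely many trajectories $(d,\tilde y)$ on a finite horizon, the loss is $\mathcal L(\Sigma)=\|y-\tilde y\|^2$.

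**Definition 2.** A *convex family* is a product $\mathcal C$ of nonempty convex sets $\mathcal C_i\subseteq\mathcal G(\gamma_i)$, and $\mathcal L^\star=\inf_{\mathcal C}\mathcal L$. It is a *dictionary family* if each $\mathcal C_i$ is the convex hull of $K$ given operators $\Sigma_{i1},\dots,\Sigma_{iK}$.

**Definition 3.** A network $\Sigma\in\mathcal C$ is a *local minimum* if, for each $\Sigma'\in\mathcal C$, we have $\mathcal L((1-s)\Sigma+s\Sigma')\ge\mathcal L(\Sigma)$ for all small $s>0$. It is a *trap* if its response is a strict local minimizer of $\|y-\tilde y\|^2$ among all responses of $\mathcal C$.

Every trap is a local minimum, because the response is continuous in $s$. Whatever the parametrization, a training path with continuous response and nonincreasing loss cannot improve on a trap. We prove upper bounds for local minima and lower bounds for traps.

**Problem 1.** Given $M$ and the gains $\gamma_i$, find the worst ratio $\mathcal L(\Sigma)/\mathcal L^\star$ at a local minimum of a convex family. Find also the best ratio that an efficient algorithm can guarantee for dictionary families.

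**Remark 1.** Convex families isolate the effect of the interconnection. They include mixtures of fixed RENs and the full sets $\mathcal G(\gamma_i)$. A REN of fixed size with trainable weights need not form a convex set, and may add local minima of its own.

## IV. Main results

Define the *coupling index* by the semidefinite program
$$\chi=\inf\{\kappa:\ A-Q\succeq I\ \text{ and }\ Q\preceq\kappa I\ \text{ for some }\alpha\ge0\}. \tag{4}$$
Feasible weights satisfy $\alpha_i\ge1$, so $0<\chi<\infty$.

We first turn the dual of (4) into signals that a causal network can produce. For $D,W\in\mathbb R^{p\times p}$ with $W\ne0$, and $n\ge1$, let
$$Z^1=0,\qquad Z_i^{b+1}=\big(\|(MZ^b)_i\|^2+\|(MW)_i\|^2\big)^{1/2}D_i,\qquad\tau=\frac{\sum_{b=1}^n\|Z^b\|^2}{n\|W\|^2}. \tag{5}$$

**Proposition 2.** For every $\chi'<\chi$, there are $n,D,W$ with $\|D_i\|<\gamma_i$ for all $i$ and $\tau>\chi'$.

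*Proof.* Program (4) is strictly feasible: double a feasible $\alpha$ and take $\kappa$ large. Hence its dual attains $\chi$. With multipliers $VV^\top$ and $WW^\top$ for the two inequalities, the Lagrangian is
$$\|V\|^2+\kappa(1-\|W\|^2)+\sum_i\alpha_i(\gamma_i^2a_i^2-\|V_i\|^2),$$
where $a_i=(\|(MV)_i\|^2+\|(MW)_i\|^2)^{1/2}$. So there are $V,W$ with $\|W\|=1$, $\|V\|^2=\chi$ and $\|V_i\|\le\gamma_ia_i$.

Set $D_i=V_i/a_i$, or $D_i=0$ if $a_i=0$. Then $V$ is a fixed point of the recursion (5). As in (3), the recursion is a contraction for $\|\cdot\|_A$. Thus $Z^b\to V$, and $\tau\to\chi$ as $n\to\infty$. Fix a large $n$ and shrink $D$ slightly. ∎

Given such $n,D,W$ and vectors $\omega,\zeta$, we define a causal map $F_i^{\omega,\zeta}$. Its horizon consists of $n$ blocks of $p(1+\dim\omega)$ steps, followed by a tail of $\dim\zeta$ steps. On block $b$ it outputs
$$\big[\ \|u_i^{b-1}\|\,D_i,\ \ \omega^\top\otimes W_i\ \big], \tag{6}$$
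where $u_i^b$ is the input on block $b$ and $u_i^0=0$. On the tail it outputs $\zeta$ in its first channel and zero in the others. This map is $\|D_i\|$-Lipschitz and affine in $(\omega,\zeta)$.

Connect maps $F_i^{\omega_i,\zeta_i}$ through $M$, with $d=0$. We call this the *test network*. On the blocks its response is $v+w$, where $v$ and $w$ collect the first and second parts of (6). They occupy disjoint times, so $\|v\|_A^2\le\|v+w\|_Q^2=\|v\|_Q^2+\|w\|_Q^2$. By (4),
$$\|v\|^2\le\chi\|w\|^2. \tag{7}$$
If all $\omega_i$ equal $\omega$, then $\|w\|^2=n\|W\|^2\|\omega\|^2$ and $v=\|\omega\|v^\circ$, where $v^\circ$ has blocks $[Z^b,0]$. In particular, $\tau\le\chi$.

When the $(\omega_i,\zeta_i)$ range over a bounded set, Proposition 1 and uniqueness of responses give the same responses from operators in $\mathcal G(\gamma_i)$, with a pulse in each $d_i$. These operators are affine in $(\omega_i,\zeta_i)$.

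**Theorem 1.** Let $\sigma^\star=\big(\frac{1+\chi}{1-\chi}\big)^2$ if $\chi<1$, and $\sigma^\star=\infty$ otherwise.

1. If $\chi<1$, then for all data, every local minimum of every convex family satisfies $\mathcal L\le\sigma^\star\mathcal L^\star$.
2. For every $\sigma<\sigma^\star$, there are a dictionary family with $K=2$ and a single trajectory for which some trap has $\mathcal L>\sigma\mathcal L^\star$. If $\chi>1$, one can have $\mathcal L>0=\mathcal L^\star$.

*Proof.* 1) Take $(\alpha,\kappa)$ feasible in (4) with $\kappa<1$, and put $\rho=\frac{1-\kappa}{1+\kappa}$. Let $\Sigma$ be a local minimum with response $y$, input $u$ and residual $\varepsilon=y-\tilde y$. For $\Sigma'\in\mathcal C$ and $0<s\le1$, let $y_s$ be the response of $\Sigma_s=(1-s)\Sigma+s\Sigma'$. Set
$$f_s=(y_s-y)/s,\qquad e=f_1,\qquad q=\Sigma'(u)-y .$$
Since $\Sigma_s(u)=y+sq$, applying (3) to $\Sigma_s$ gives $\|f_s-q\|_A\le\|f_s\|_Q$. Using this at $s$ and at $1$,
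$$\|f_s-e\|_A^2\le2\|f_s\|_Q^2+2\|e\|_Q^2=\|f_s+e\|_Q^2+\|f_s-e\|_Q^2 .$$
Hence $\|f_s-e\|^2\le\kappa\|f_s+e\|^2$, which rearranges to
$$\|\rho f_s-e\|^2\le(1-\rho^2)\|e\|^2 .$$
It follows that $\|f_s\|\le2\|e\|/\rho$ and
$$2\rho\langle\varepsilon,f_s\rangle\le2\langle\varepsilon,e\rangle+(1-\rho^2)\|\varepsilon\|^2+\|e\|^2=\mathcal L(\Sigma')-\rho^2\mathcal L(\Sigma).$$
Expanding $\|\varepsilon+sf_s\|^2$ yields
$$\mathcal L(\Sigma_s)\le\mathcal L(\Sigma)-\frac s\rho\big(\rho^2\mathcal L(\Sigma)-\mathcal L(\Sigma')\big)+\frac{4s^2}{\rho^2}\|e\|^2 .$$
Local minimality forces $\rho^2\mathcal L(\Sigma)\le\mathcal L(\Sigma')$. Take the infimum over $\Sigma'$ and let $\kappa\downarrow\chi$.

2) Fix $n$ and $D$ from Proposition 2, and let $W$ maximize $\tau$ subject to $n\|W\|^2=1$. Use the test network with scalars $\omega_i$ and no tail. Then $v$ is generated by (5) with $W_i$ replaced by $\omega_iW_i$. By homogeneity and the choice of $W$, we have $\|v\|^2\le\tau\|w\|^2$.

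Let $w^\circ$ be the value of $w$ when all $\omega_i=1$, so that $\|w^\circ\|=1$ and $\|v^\circ\|^2=\tau$. For $0<\beta<\tau$ with $\beta\le1$, choose
$$\tilde y=v^\circ-\beta w^\circ,\qquad\omega_i\in[-1,\bar\omega],\qquad\bar\omega=\frac{\tau-\beta}{2(1+\tau)} .$$
This is a dictionary family with $K=2$. Since $\|w\|\le1$,
$$\mathcal L\ge J(\omega):=\tau(1-\|w\|)^2+\|w+\beta w^\circ\|^2,$$
with equality when all $\omega_i$ coincide. At the corner where all $\omega_i=\bar\omega$,
$$\frac{\partial J}{\partial\omega_i}=2\|w_i^\circ\|^2\big(\bar\omega+\beta-\tau(1-\bar\omega)\big)=-(\tau-\beta)\|w_i^\circ\|^2 .$$
The response depends only on those $\omega_i$ with $w_i^\circ\ne0$, and it determines them continuously. In these coordinates all partial derivatives are negative, and the only feasible moves are decreases. So the corner is a trap, with loss $\tau(1-\bar\omega)^2+(\bar\omega+\beta)^2$.

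On the other hand, setting all $\omega_i=-\frac{\tau+\beta}{1+\tau}$ gives loss $\frac{\tau(1-\beta)^2}{1+\tau}$. If $\chi>1$, take $\tau>1$ and $\beta=1$, so that $\mathcal L^\star=0$. Otherwise let $\beta\uparrow\tau$. The ratio of the two losses tends to $\big(\frac{1+\tau}{1-\tau}\big)^2$, and $\tau$ can be arbitrarily close to $\chi$. ∎

Theorem 1 applies directly to the gains (2), and it suggests how to modify them. Let $C_k=\sum_j|M_{[jk]}|$, and let $q_i$ be the maximum of $\sum_k|M_{[jk]}|C_k$ over the rows $j$ of sub-operator $i$.

**Corollary 1.** Let $c=\max_ic_i$ and $r=\max_ir_i$. The gains (2) satisfy
$$\chi\le c\,\frac{r\gamma_M^2}{1+r\gamma_M^2}<c .$$
In particular, if $c\le1$ and $\mathcal L^\star=0$, every local minimum of a convex family is global. Moreover, for any $M$ and $\chi_0>0$, the gains
$$\gamma_i^2=\frac1{(1+\chi_0+z_i^2)(q_i/\chi_0+\gamma_M^{-2})} \tag{8}$$
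satisfy (1) and $\chi\le\chi_0$ for all $z_i\in\mathbb R$.

*Proof.* For (2), take $\alpha_i=1+c_i+z_i^2$. Cauchy–Schwarz in each row of $M$ gives $Q\preceq\frac{r\gamma_M^2}{1+r\gamma_M^2}\operatorname{diag}(C_k)$. This implies both inequalities in (4) with the stated bound.

For (8), take $\alpha_i=1+\chi_0+z_i^2$. For a vector $y$, put $S_j=\sum_{k:C_k>0}|M_{[jk]}|y_{[k]}^2/C_k$, so that $\sum_jS_j\le\|y\|^2$. If row $j$ belongs to sub-operator $i$, two applications of Cauchy–Schwarz give
$$(My+d)_{[j]}^2\le\big(\sqrt{q_iS_j}+|d_{[j]}|\big)^2\le(q_i/\chi_0+\gamma_M^{-2})(\chi_0S_j+\gamma_M^2d_{[j]}^2).$$
Thus $\|My+d\|_\Gamma^2\le\chi_0\|y\|^2+\gamma_M^2\|d\|^2$. This proves (1) and $Q\preceq\chi_0I$. ∎

A solution of (4) also gives a way around the traps. For feasible $(\alpha,\kappa)$, define
$$B=A(A-Q+\kappa I)^{-1}.$$
Algorithm 1 sends the residual through $B$ instead of differentiating through the interconnection.

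> **Algorithm 1** Training a dictionary family with a fixed feedback matrix
>
> **Input:** data $(d,\tilde y)$, learning rate $\eta$, number of epochs $E$.
>
> Set $\xi_i=0\in\mathbb R^K$ for all $i$. Repeat $E$ times:
> 1. Form $\Sigma_i=\sum_k\lambda_{ik}\Sigma_{ik}$, where $\lambda_i=\operatorname{softmax}(\xi_i)$.
> 2. Simulate the network to obtain $y$ and $u=My+d$.
> 3. Set $g=2B(y-\tilde y)$ and $\xi_{ik}\leftarrow\xi_{ik}-\eta\langle g_i,\Sigma_{ik}(u_i)\rangle$.
>
> **Output:** the iterate with the smallest loss.

**Theorem 2.** Let $(\alpha,\kappa)$ be feasible in (4). There is a constant $C$, depending only on $M$, the gains and $(\alpha,\kappa)$, with the following property. For any data and any dictionary family, put $G=C(1+\|d\|^2+\|\tilde y\|^2)$. With $\eta=G^{-1}\sqrt{2\ln K/E}$, the output of Algorithm 1 satisfies
$$\mathcal L\le(1+\kappa)\Big(\mathcal L^\star+NG\sqrt{2\ln K/E}\Big).$$

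*Proof.* We first show that any two networks $\Sigma,\Sigma'$ satisfy
$$\frac{\mathcal L(\Sigma)}{1+\kappa}\le\mathcal L(\Sigma')+\langle g,\Sigma(u)-\Sigma'(u)\rangle, \tag{9}$$
where $u$ and $g$ are computed from $\Sigma$. Let $y,y'$ be their responses, and put
$$\varepsilon=y-\tilde y,\quad e=y-y',\quad\delta=\Sigma'(u)-y',\quad S=I-Q/\kappa\succeq0,\quad\psi=(A+\kappa S)^{-1}\varepsilon .$$
Then $g=2A\psi$, and the right side of (9) is $\|\varepsilon-e\|^2+2\langle A\psi,e-\delta\rangle$. By (3), $\|\delta\|_A\le\|e\|_Q$, so
$$2\langle A\psi,\delta\rangle\le\kappa\|\psi\|_A^2+\|e\|_Q^2/\kappa .$$
Since $\varepsilon-A\psi=\kappa S\psi$, the right side of (9) is at least
$$\|\varepsilon\|^2-\kappa\|\psi\|_A^2+\|e\|_S^2-2\kappa\langle S\psi,e\rangle=\|\varepsilon\|^2-\kappa\langle\psi,\varepsilon\rangle+\|e-\kappa\psi\|_S^2 .$$
As $A+\kappa S\succeq(1+\kappa)I$, we have $\langle\psi,\varepsilon\rangle\le\|\varepsilon\|^2/(1+\kappa)$. This proves (9).

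Next, $\Sigma(0)=0$ gives $\|y\|_A\le\|y\|_Q+\|d\|_\Gamma$. Hence $\|y\|$ and $\|u\|$ are at most a constant times $\|d\|$, and $|\langle g_i,\Sigma_{ik}(u_i)\rangle|\le G$ for a suitable $C$.

Each sub-operator runs the exponential weights method on these $K$ costs. For any cost sequence in $[-G,G]^K$ and the stated $\eta$, the average cost of that method exceeds the average cost of any fixed mixture by at most $G\sqrt{2\ln K/E}$ [14, Thm. 2.2]. Average (9) over the epochs, with $\Sigma'$ optimal, and apply this bound for each $i$. ∎

**Remark 2.** The mixing of residuals by $B$ matters. Take two scalar sub-operators with $\gamma_1=\gamma_2=1$, $u_1=d_1$ and $u_2=a(y_1+y_2)+d_2$, where $0<a<1$. A weight $\alpha_2$ is feasible exactly when $\alpha_2(1-a^2)>1$, so $\chi=2a^2/(1-a^2)$.

Let each dictionary consist of the static gains $\pm1$, and take one sample $d=(1,0)$, $\tilde y=(0,1)$. Any method in which the first sub-operator fits only its own target gives $y=0$ and $\mathcal L=1$. This includes the choice $B=I$, as in [9], and separate fitting on the measured inputs $M\tilde y+d$. But the responses $s(1,b)$, with $b=a/(1-a)$ and $0\le s\le1$, show that $\mathcal L^\star\le1/(1+b^2)$. Such methods lose a factor of order $\chi^2$ as $a\to1$.

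We now show that the factor $1+\chi$ cannot be improved. In complexity statements, $M$ and the $\gamma_i^2$ are fixed and rational. Dictionary operators are given by formulas in arithmetic operations, square roots, minima and maxima.

**Proposition 3.** Fix a rational $\delta\in(0,1)$. Given rational matrices $X,Y$ with $K$ columns and polynomially bounded entries, it is NP-hard to distinguish between the following cases:

- (a) Some $\lambda\in\Delta_K$ has $Y\lambda=0$ and $\|X\lambda\|=1$.
- (b) Every $\lambda\in\Delta_K$ has $\|X\lambda\|\le\delta(1+\|Y\lambda\|)$.

*Proof.* A Label Cover instance is a bipartite multigraph with $n_0$ vertices, an alphabet, and for each edge $e=(a,b)\in\mathcal E$ a map $P_e$ from labels of $a$ to labels of $b$. For a large enough fixed alphabet, it is NP-hard to distinguish whether some labeling respects all the maps or every labeling respects at most a fraction $\delta^2/8$ of them [15], [16]. Repeating each edge $|\mathcal E|$ times, we may assume that the number of edges is a square.

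Index $\lambda$ by vertex–label pairs, put $\mu_a=n_0\lambda_a$, and view $P_e$ as a 0–1 matrix. Let $X\lambda$ stack $|\mathcal E|^{-1/2}\mu_b$ over the edges. Let $Y_0\lambda$ stack $\mu_b-P_e\mu_a$ over the edges and $\mathbf 1^\top\mu_a-\mathbf 1^\top\lambda$ over all vertices. Set $Y=n_0Y_0/\delta$. A perfect labeling gives (a).

In the other case, suppose first that $\|Y_0\lambda\|\le1$. Each $\mu_a$ then has mass at most $2$. Drawing labels independently, in proportion to $\mu_a$, shows that the edge average of $\langle\mu_b,P_e\mu_a\rangle$ is at most $\delta^2/2$. Since
$$\|\mu_b\|^2\le2\langle\mu_b,P_e\mu_a\rangle+\|\mu_b-P_e\mu_a\|^2,$$
we get $\|X\lambda\|^2\le\delta^2+\|Y_0\lambda\|^2$. If instead $\|Y_0\lambda\|>1$, then $\|X\lambda\|\le n_0\le\delta\|Y\lambda\|$. Both cases give (b). ∎

**Theorem 3.** For every $\sigma<1+\chi$, there is $\mathcal L_0>0$ such that it is NP-hard to distinguish $\mathcal L^\star\le\mathcal L_0$ from $\mathcal L^\star>\sigma\mathcal L_0$, given a dictionary family and one trajectory with polynomially bounded entries.

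*Proof.* By Proposition 2 and continuity, fix $n$ and rational $D,W$ with $\tau>0$ and $1+\tau>\sigma$. Given $X,Y$, let the $k$-th dictionary element at node $i$ realize $F_i^{\omega,\zeta}$, where $\omega$ and $\zeta$ are the $k$-th columns of $X$ and $Y$. The pulse heights in Proposition 1 are polynomially bounded. Mixture weights $\lambda_i$ give the test network with $\omega_i=X\lambda_i$ and $\zeta_i=Y\lambda_i$. Choose $\tilde y=(1+1/\tau)v^\circ$, whose norm depends on neither $\delta$ nor the instance.

In case (a), use the same $\lambda$ at every node. Then $v=v^\circ$, the tail vanishes, and
$$\mathcal L=\|v^\circ\|^2(\tau^{-2}+\tau^{-1})=\frac{\|\tilde y\|^2}{1+\tau}.$$

In case (b), consider any mixture with $\mathcal L\le\|\tilde y\|^2$. Its tail gives $\|Y\lambda_i\|\le\|\tilde y\|$, so $\|X\lambda_i\|=O(\delta)$ for all $i$. Thus $\|w\|=O(\delta)$, and (7) gives $\|v\|=O(\delta)$. Hence $\mathcal L^\star\ge\|\tilde y\|^2-O(\delta)$.

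For small $\delta$, the gap exceeds $\sigma$. The nonzero entries of $\tilde y$ are finitely many constants, so they can be rounded to rationals without closing the gap. ∎

The examples for general $M$ use specially designed dictionaries. On an important class of networks, the wiring alone produces the same constants. Call a network *scalar radial* if all $m_i=p_i=1$, its graph has no directed cycle, and each row of $M$ has at most one nonzero entry. Cascades are an example. For a strict descendant $k$ of $i$, let $g_{ik}$ be the product of $\gamma_b|M_{[ba]}|$ over the links $a\to b$ on the path from $i$ to $k$.

**Theorem 4.** A scalar radial network has $\chi=\max_i\sum_kg_{ik}^2$. For the unrestricted family $\mathcal C_i=\mathcal G(\gamma_i)$ on such a network:

1. For every $\sigma<\sigma^\star$, some single sample produces a trap with $\mathcal L>\sigma\mathcal L^\star$. If $\chi>1$, one can have $\mathcal L>0=\mathcal L^\star$.
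2. Given a set of trajectories, it is NP-hard to approximate $\mathcal L^\star$ within any fixed factor below $1+\chi$.

*Proof.* The matrix $Q$ is diagonal, and $Q_{[ii]}$ is the sum of $\alpha_kg_{ik}^2$ over the children $k$ of $i$. By induction from the leaves, the least solution of $\alpha_i\ge1+Q_{[ii]}$ has $Q_{[ii]}=\sum_kg_{ik}^2$. This gives the formula.

Fix a maximizing node $i$ and write $g_k=g_{ik}$. Below, all unspecified inputs and targets are zero. Nodes other than $i$ and its descendants then have zero output, so $u_i=d_i$.

1) Take $T=0$, $d_i=1/\gamma_i$, $\tilde y_i=-\beta$ and $\tilde y_k=g_k$, where $0<\beta<\chi$ and $\beta\le1$. Every response has $|y_i|\le1$ and $|y_k|\le g_k|y_i|$. Given $y_i=s\in[-1,1]$, the unique best response has $y_k=g_k|s|$, and static gains attain it. Its loss is
$$\chi(1-|s|)^2+(s+\beta)^2 .$$
This has a strict local minimum at $s=\frac{\chi-\beta}{1+\chi}$, with value $\frac{\chi(1+\beta)^2}{1+\chi}$. Its global minimum is $\frac{\chi(1-\beta)^2}{1+\chi}$. Let $\beta\uparrow\chi$ if $\chi\le1$, and take $\beta=1$ otherwise.

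2) The plan is to use extra trajectories to confine the output of node $i$ to a polytope whose radius is hard to estimate.

*The polytope.* Given $X,Y$ from Proposition 3, consider vectors $x=(\omega,\delta\lambda,o)\in\mathbb R^\ell$. The padding $o$ is chosen so that $\ell$ is a square and $(\omega,\delta\lambda)$ has at most $\delta^2\ell$ coordinates. Write the conditions
$$\lambda\ge0,\quad\mathbf 1^\top\lambda\le1,\quad Y\lambda=0,\quad\omega=X\lambda,\quad o=0$$
as inequalities $\langle a_j,x\rangle\le b_j$ with $b_j\in\{0,1\}$. Add the trivial inequality $a_0=0$, $b_0=0$.

In case (a), there is a solution with $1\le\|x\|\le1+\delta$. In case (b), the bound on $\|X\lambda\|$ extends by scaling to $\{\lambda\ge0,\ \mathbf 1^\top\lambda\le1\}$. If $x$ violates each inequality by at most $\vartheta$, its $\lambda$ lies within $3K\vartheta$ of this set. Hence $\|x\|$ is at most $2\delta$ plus a polynomial multiple of $\vartheta$. Fix an inverse-polynomial $\vartheta$ for which this gives $\|x\|\le3\delta$.

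*The data.* Choose a polynomially bounded integer $U\ge3/\vartheta$ such that $2U+4$ is a square, and put $s_j=\sqrt{2Ub_j+4}$. Let $T=2\ell$, and call the times $\ell+1,\dots,2\ell$ the window. Let $e$ equal $\ell^{-1/2}$ on the window and zero elsewhere. A rational $\gamma'<\gamma_i$ and an integer $n_1$ are fixed below.

- The main trajectory has $d_i=\pi_H$ and $\tilde y_k=(1+1/\chi)g_ke$ at each descendant $k$.
- For each $j$, an auxiliary trajectory is repeated $n_1$ times. Its input $d_i$ is $\pi_H$ plus $(-Ua_j,s_j)/\gamma'$ on the times $1,\dots,\ell+1$. Its target $\tilde y_i$ is $-Ua_j$ on the window. Each child $k$ of $i$ has $d_k=-M_{[ki]}\tilde y_i$.

*Case (a).* Let $x$ be the solution above. The assignment $0\mapsto x$, $(-Ua_j,s_j)\mapsto-Ua_j$ is nonexpansive, because $\|x+Ua_j\|^2\le U^2\|a_j\|^2+s_j^2$. By Kirszbraun's theorem [17], it extends to a nonexpansive map $\mathbb R^{\ell+1}\to\mathbb R^\ell$. Apply the extension to $\gamma'u_{1:\ell+1}$ and output the result on the window. This map is causal and $\gamma'$-Lipschitz. Proposition 1 realizes it at node $i$, with a height $H$ that does not depend on $x$.

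Let each child $k$ output $\gamma_k$ times the root mean square of its last $\ell$ inputs. This is a finite-memory $\gamma_k$-Lipschitz operator. Give the other descendants static gains $\pm\gamma_k$, matching the signs of their links.

The auxiliary trajectories are then fitted exactly. In the main one, $y_k/g_k$ lies between $0$ and $\|x\|e$, and equals $\|x\|e$ at all but $\delta^2\ell$ times. Thus $\|y_k-g_ke\|\le3\delta g_k$, and
$$\mathcal L^\star\le1+1/\chi+O(\delta).$$

*Case (b).* Put $\mathcal L_1=(1+\chi)^2/\chi$, and consider any network with $\mathcal L\le\mathcal L_1$. It fits each auxiliary trajectory within $\epsilon=\sqrt{\mathcal L_1/n_1}$. By causality, the main output of node $i$ agrees before the window with that of auxiliary trajectory $0$, so it has norm at most $\epsilon$ there. Its part $x$ on the window obeys the gain bound
$$\|x+Ua_j\|\le\frac{\gamma_i}{\gamma'}\big(U^2\|a_j\|^2+s_j^2\big)^{1/2}+\epsilon .$$
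Choose $n_1$ and $1/(\gamma_i-\gamma')$ polynomially large, so that $\epsilon\le\delta$ and the square of the right side is at most $U^2\|a_j\|^2+s_j^2+1$ for all $j$. Then
$$\langle a_j,x\rangle\le b_j+\frac5{2U}\le b_j+\vartheta ,$$
so $\|x\|\le3\delta$. In the main trajectory, therefore, $\|y_i\|\le4\delta$ and $\|y_k\|\le4\delta g_k$. Hence $\mathcal L^\star\ge\mathcal L_1-O(\delta)$.

The ratio of the two bounds tends to $1+\chi$ as $\delta\to0$. The constants $(1+1/\chi)g_k$ can be rounded as before. ∎

**Remark 3.** The traps in Theorem 4 come from splitting the model into sub-operators. Suppose $N=1$ and $T=0$. By Kirszbraun's theorem, the responses of $\mathcal G(\gamma_1)$ are exactly those satisfying
$$\|y^a-y^b\|^2\le\gamma_1^2\|M(y^a-y^b)+d^a-d^b\|^2$$
for all pairs of samples, including an added zero sample. These constraints are convex because $\gamma_1^2M^\top M\prec I$, so every trap is a global minimum. This also shows that a particular family can behave better than the worst case in Theorem 1.

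## V. Numerical example

We evaluate the results in closed form for two networks, using the gains (2) at $z=0$.

The triple-tank model of [1] is a ring of three sub-operators with unit links. Here $c_i=r_i=1$, and all gains equal $\gamma$, where $\gamma^2=\frac{\gamma_M^2}{2(1+\gamma_M^2)}$. The first inequality in (4) reads $\alpha_i\ge1+\gamma^2\alpha_{i+1}$ cyclically, with least solution $\alpha_i=1/(1-\gamma^2)$. Therefore
$$\chi=\frac{\gamma_M^2}{2+\gamma_M^2},\qquad\sigma^\star=(1+\gamma_M^2)^2 .$$

| $\gamma_M$ | $\chi$ | Worst local minimum, $\sigma^\star$ | Limiting factor of Algorithm 1, $1+\chi$ |
|---|---|---|---|
| 1 | 1/3 | 4 | 1.33 |
| 3 | 9/11 | 100 | 1.82 |
| 10 | 50/51 | 10201 | 1.98 |

With this wiring, convex families have no spurious local minima on exactly representable data. The table gives worst cases over all families and data, so it does not describe the particular experiment in [1].

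Now take two scalar sub-operators with $u_1=d_1$, $u_2=3y_1+d_2$ and $\gamma_M=1$. Formula (2) gives $\gamma_1=\gamma_2=1/2$, so $\chi=9/4$, although there is no feedback loop. The sample $d=(2,0)$, $\tilde y=(-1,3/2)$ is reproduced exactly by two static gains $-1/2$. Yet every response with $y_1>0$ has loss at least $36/13$, and $y_1=0$ forces loss $13/4$. A continuous descent started with $y_1>0$ and loss below $13/4$ therefore never gets below $36/13$, whatever the size or architecture of the sub-operators.

## VI. Conclusions

Adding one inequality to the stability certificate of [1] yields an index $\chi$ that fixes, for each certified interconnection with fully measured outputs, the worst local minimum over convex families and the approximation threshold for dictionary families. The gains (8) let a designer bound this index together with the network gain. On scalar radial networks, the lower bounds survive unlimited expressive power. The exact constants for unrestricted sub-operators on other topologies remain open, as does the case of partially measured outputs.
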